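\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Convergence Proof for Federated Learning\\ with Collaborative Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for \textsc{ColRel}, the collaborative relaying algorithm of Yemini, Saha, Ozfatura, G\"und\"uz and Goldsmith.
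Their inequality is false as printed, so we prove a corrected form and justify each of its four changes by a counterexample.
We keep the algorithm, the step size and the assumptions on the losses.
When the clients share a minimizer, our bound depends on the relaying weights at least as favorably as the printed one.
The proof compares each client with a noiseless trajectory that contracts toward the global minimizer. One estimate on their distance controls the bias of the local steps, the data heterogeneity and the relaying error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), clients train a common model by running stochastic gradient descent (SGD) on their own data and reporting to a parameter server (PS).
Over wireless links some reports are lost.
Yemini et al.~\cite{colrel} proposed \textsc{ColRel}, in which each client transmits a weighted combination of the updates in its neighborhood.
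Their main theorem bounds the mean squared error after $r$ rounds by $O(1/r)$.
The network enters this bound through a single quantity $S$, which they minimize to choose the weights.

This paper proves that guarantee using two short lemmas about one round, a covariance computation and an induction.
The statement needs repair first.
Its transient term must be measured from the end of an initial phase, with a squared coefficient.
It omits a gradient noise term that persists over perfect links, and it omits the effect of heterogeneous data.
Finally, its initial phase is too short when there is only one local step.
Apart from these four changes, our bound is at least as strong as the printed one, constants included.

\paragraph*{Related Works}
The paper \cite{colrel} defers its proofs to the extended version \cite{colrelext}, which restricts the theorem to homogeneous data.
Our counterexamples with homogeneous data apply to that statement too.
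We have not examined the appendix of \cite{colrelext} that contains its proof, and nothing here depends on it.
The step size and threshold in \cite{colrel} have the form of those in the FedPAQ theorem of Reisizadeh et al.~\cite[Thm.~1]{fedpaq}.
That theorem concerns homogeneous data, is proved through five lemmas, and has an additional factor of four in its threshold.
It already has the correct form of transient term, and its proof splits off the communication error by orthogonality, as ours does.

The usual analysis of local SGD follows the average of the local models and bounds their spread around it \cite{stich,khaled}.
Our measure of heterogeneity, the size of the local gradients at the optimum, follows \cite{khaled}.
Other analyses use the contractivity of the local gradient maps \cite{malinovsky,mangold}.
The argument closest to ours is that of Wang et al.~\cite{wang}, who compare local SGD with local gradient descent under full participation and a damped server step.
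They treat the variance, the iterate bias (see also \cite{glasgow}) and the drift at the optimum as three separate quantities.

We compare instead with gradient descent on the local loss, tilted so that its minimizer is the global one.
This is the noiseless form of the ideal drift correction behind SCAFFOLD \cite{scaffold}, studied as an algorithm in \cite{gorbunov}.
Here it is only a device for analyzing the uncorrected method.
It merges the iterate bias and the drift into one remainder, which the triangle inequality handles because we track the root mean squared error.
In addition, we bound the length of the reference trajectory through its own contraction factor, so the relaying error is absorbed in one line.
The proof needs no function values, no Gr\"onwall-type estimate of the drift, no tuned Young inequality and no auxiliary lemma on sequences.

\paragraph*{Paper Organization}
Sec.~\ref{sec:model} recalls the algorithm.
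Sec.~\ref{sec:analysis} states the theorem and compares it with the printed bound.
Sec.~\ref{sec:proof} contains the proof, Sec.~\ref{sec:examples} the counterexamples, and Sec.~\ref{sec:conclusions} our conclusions.

\section{System Model}
\label{sec:model}

Client $i\in[n]$ holds a differentiable loss $f_i:\mathbb{R}^d\to\mathbb{R}$.
The PS seeks the minimizer $\xs$ of $\frac1n\sum_i f_i$, starting from $\x^{(0)}=\mathbf{0}$.

\subsection{Local SGD at Clients}
In round $r\ge0$, every client starts from the global model, $\x_i^{(r,0)}=\x^{(r)}$, and takes $\T$ stochastic gradient steps
\[
\x_i^{(r,k+1)}=\x_i^{(r,k)}-\eta_r\,\mathbf{g}_i\big(\x_i^{(r,k)}\big),\qquad 0\le k<\T.
\]
Its update is $\Delta_i=\x_i^{(r,\T)}-\x^{(r)}$.
We drop the round index when it is clear.

\subsection{Relaying and PS Aggregation}
Client $j$ transmits $\sum_i\alpha_{ji}\Delta_i$.
Here $\alpha_{ji}\ge0$, and $\alpha_{ji}=0$ unless $i=j$ or $i$ is a neighbor of $j$.
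The transmission arrives if $\tau_j=1$, where $\tau_j\sim\mathrm{Bern}(p_j)$.
The $\tau_j$ are independent across clients and rounds, and independent of the gradient samples (cf.~\cite[Sec.~II]{colrelext}).
The PS adds $1/n$ times the sum of what it receives, so
\begin{equation}
\label{eq:update}
\x^{(r+1)}=\x^{(r)}+\frac1n\sum_i w_i\Delta_i,\qquad w_i=\sum_j\tau_j\alpha_{ji}.
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

For a random vector $X$, let $\rms{X}=(\E\|X\|^2)^{1/2}$.
We study the error $u_r=\rms{\x^{(r)}-\xs}$.

\subsection{Unbiasedness and the Relaying Error}
The unbiasedness condition of \cite{colrel} is
\begin{equation}
\label{eq:unbiased}
\E w_i=\sum_j p_j\alpha_{ji}=1\qquad\text{for all } i\in[n],
\end{equation}
and the quantity minimized there is
\[
S=\sum_{i,l,j}p_j(1-p_j)\alpha_{ji}\alpha_{jl}.
\]

\begin{lemma}
\label{lem:relay}
Let \eqref{eq:unbiased} hold and let the $\Delta_i$ be square integrable.
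Then $W=\frac1n\sum_i(w_i-1)\Delta_i$ has mean zero given $\x^{(r)}$ and the gradient samples of round $r$, and
\[
\rms{W}^2\le\frac{S}{n^2}\max_i\rms{\Delta_i}^2.
\]
\end{lemma}
\begin{proof}
The $w_i$ are independent of $\x^{(r)}$ and the samples.
This gives the first claim, and also
\[
n^2\rms{W}^2=\sum_{i,l}\Cov(w_i,w_l)\,\E\langle\Delta_i,\Delta_l\rangle.
\]
The covariances equal $\sum_jp_j(1-p_j)\alpha_{ji}\alpha_{jl}$, so they are nonnegative and sum to $S$.
Apply the Cauchy--Schwarz inequality to each expectation.
\end{proof}

\subsection{Expected Distance to the Optimum}

\begin{assumption}
\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
\label{as:noise}
Given everything that precedes a local step, the noises
$\bxi_i^k=\mathbf{g}_i(\x_i^{(r,k)})-\nabla f_i(\x_i^{(r,k)})$, $i\in[n]$,
are independent, with mean zero and second moment at most $\sigma^2$.
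\end{assumption}
\begin{assumption}
\label{as:convex}
Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

These are the assumptions of \cite{colrel}, with the usual convention of fresh independent samples made explicit.
Put
\[
t_r=r\T+1,\qquad \eta_r=\frac{4}{\mu t_r},\qquad B=\frac{2L^2S}{n^2}.
\]
Heterogeneity will act as additional noise, through
\[
\zeta=\max_i\|\nabla f_i(\xs)\|,\qquad \nu=\sigma+\zeta\sqrt{\T}.
\]

\begin{theorem}
\label{thm:main}
Let Asms.~\ref{as:smooth}--\ref{as:convex} and \eqref{eq:unbiased} hold, and let $m$ be an integer with
\begin{equation}
\label{eq:m}
m\ge4\Big(\frac{B}{\mu^2}+1\Big),\qquad m\T\ge\frac{2L}{\mu}+1.
\end{equation}
Then, for every $r\ge m$,
\begin{equation}
\label{eq:main}
\E\|\x^{(r+1)}-\xs\|^2\le\frac{t_m^2}{t_r^2}\,\E\|\x^{(m)}-\xs\|^2+\frac{K_1}{t_r}+\frac{K_2}{t_r^2},
\end{equation}
where
\[
K_1=\frac{16}{\mu^2}\Big(\frac{\sigma^2}{n}+\frac{2S\nu^2}{n^2}\Big),\qquad
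K_2=\frac{512L^2\nu^2(\T-1)}{\mu^4}.
\]
\end{theorem}

For comparison, \cite[Thm.~1]{colrel} asserts for $r\ge r_0$ that
\begin{equation}
\label{eq:printed}
u_{r+1}^2\le\frac{r_0\T+1}{t_r^2}u_0^2+\frac{C_1\T+C_2(\T-1)^2}{t_r}+\frac{C_3\T}{t_r^2}.
\end{equation}
(We read the index $k$ printed there as $r$, as in \cite{colrelext}.) Its constants are
\begin{gather*}
C_1=\frac{32\sigma^2S}{\mu^2n^2},\qquad C_2=\frac{16eL^2\sigma^2}{\mu^2n},\\
C_3=\frac{256eL^2\sigma^2}{\mu^4}\Big(1+\frac{2S}{n^2}\Big),\\
r_0=\max\Big\{\frac L\mu,\ 4\Big(\frac{B}{\mu^2}+1\Big),\ \frac1\T,\ \frac{4n}{\mu^2\T}\Big\}.
\end{gather*}
In this notation our bound reads as follows.

\begin{corollary}
\label{cor:compare}
Let Asms.~\ref{as:smooth}--\ref{as:convex} and \eqref{eq:unbiased} hold, and let $\zeta=0$.
Let $m\ge r_0$ be an integer, with $m\ge2L/\mu+1$ if $\T=1$.
Then, for every $r\ge m$,
\[
u_{r+1}^2\le\frac{t_m^2}{t_r^2}u_m^2+\frac{C_1}{t_r}+\frac{16\sigma^2}{\mu^2n\,t_r}+\frac{C_3(\T-1)}{t_r^2}.
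\]
\end{corollary}

The constants are checked in Appendix~\ref{app:compare}.
The $C_1$ term is smaller than in \eqref{eq:printed} by a factor of $\T$.
The term $16\sigma^2/(\mu^2nt_r)$ replaces the $C_2$ term, and is no larger whenever $eL^2(\T-1)^2\ge1$.

The bound can also be expressed through the initial point.
Appendix~\ref{app:initial} shows, using only Lemma~\ref{lem:relay}, that for every $m\ge0$,
\begin{equation}
\label{eq:initial}
u_m\le\Big(u_0+\frac{\nu}{L}\Big)\prod_{r<m}\Big[\Big(1+\frac{\sqrt S}{n}\Big)(1+\eta_rL)^{\T}\Big].
\end{equation}
In particular, all second moments below are finite, and
\[
\E\|\x^{(r+1)}-\xs\|^2\le\frac{K_1}{r\T+1}+O\Big(\frac{\|\x^{(0)}-\xs\|^2+\nu^2}{r^2}\Big),
\]
where the implied constant depends on $L,\mu,\T$ and $S/n^2$.
Decreasing $S$ improves both $K_1$ and the threshold \eqref{eq:m}, so the design rule of \cite{colrel} stands, for heterogeneous data as well.

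\begin{remark}
The network enters the proof only through Lemma~\ref{lem:relay}.
Thm.~\ref{thm:main} therefore holds for any weights $w_i$ that are drawn afresh in each round, independently of the samples, with mean one and nonnegative covariances, provided that $\Var(\sum_iw_i)\le S$.
This covers the unreliable client-to-client links of \cite{colrelext}.
\end{remark}

\section{Proving the Convergence Bound}
\label{sec:proof}

Fix a round $r$, and write $\eta=\eta_r$, $\x=\x^{(r)}$, $\x_i^k=\x_i^{(r,k)}$ and $q=(1-\eta\mu)^{\T}$.

We use the standard fact that $G_i(\y)=\y-\eta\nabla f_i(\y)$ is Lipschitz with constant $\max\{|1-\eta\mu|,|1-\eta L|\}$.
For $f_i\in C^2$ this holds because the Jacobian is symmetric with spectrum in $[1-\eta L,1-\eta\mu]$.
The general case follows by mollification, which preserves Asms.~\ref{as:smooth} and~\ref{as:convex}.
If $\eta\le2/(L+\mu)$, the constant is $1-\eta\mu\in[0,1)$.

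\subsection{A Noiseless Reference Trajectory}
Define
\[
\y_i^0=\x,\qquad \y_i^{k+1}=G_i(\y_i^k)+\eta\nabla f_i(\xs),
\]
and let $\z_i^k=\x_i^k-\y_i^k$ be the deviation of client $i$ from this trajectory.

\begin{lemma}
\label{lem:couple}
If $\eta\le2/(L+\mu)$, then for all $i$ and $0\le k\le\T$,
\begin{gather*}
\rms{\y_i^{\T}-\xs}\le qu_r,\qquad
\rms{\y_i^{\T}-\x}\le\frac L\mu(1-q)u_r,\\
\rms{\z_i^k}\le\eta\nu\sqrt k.
\end{gather*}
\end{lemma}
\begin{proof}
The map $G_i+\eta\nabla f_i(\xs)$ fixes $\xs$, so $\rms{\y_i^k-\xs}\le(1-\eta\mu)^ku_r$.
By smoothness, $\rms{\y_i^{k+1}-\y_i^k}\le\eta L(1-\eta\mu)^ku_r$.
Summing over $k<\T$ gives the second bound.
Next, $\z_i^0=\mathbf{0}$ and
\begin{equation}
\label{eq:z}
\z_i^{k+1}=G_i(\x_i^k)-G_i(\y_i^k)-\eta\nabla f_i(\xs)-\eta\bxi_i^k.
\end{equation}
The last term has mean zero given the others, so
\[
\rms{\z_i^{k+1}}^2\le\big(\rms{\z_i^k}+\eta\zeta\big)^2+\eta^2\sigma^2.
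\]
Since $(\sigma\sqrt k+c)^2+\sigma^2\le(\sigma\sqrt{k+1}+c)^2$ for $c\ge0$, induction gives
$\rms{\z_i^k}\le\eta(\sigma\sqrt k+\zeta k)\le\eta\nu\sqrt k$.
\end{proof}

\subsection{One Communication Round}

\begin{lemma}
\label{lem:round}
If $\eta\le2/(L+\mu)$ and $\eta\mu\T(B/\mu^2+1)\le1$, then
\begin{align*}
u_{r+1}\le{}&\Big[qu_r^2+\eta^2\T\Big(\frac{\sigma^2}{n}+\frac{2S\nu^2}{n^2}\Big)\Big]^{1/2}\\
&+\eta^2L\nu\T\sqrt{(\T-1)/2}.
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:update}, $\x^{(r+1)}=\frac1n\sum_i(\y_i^{\T}+\z_i^{\T})+W$.
Sum the increments $\z_i^{k+1}-\z_i^k$ given by \eqref{eq:z} over $i\in[n]$ and $k<\T$.
Since $\sum_i\nabla f_i(\xs)=\mathbf{0}$, we obtain
\[
\x^{(r+1)}-\xs=(Y-N+W)-R,
\]
where
\begin{gather*}
Y=\frac1n\sum_i(\y_i^{\T}-\xs),\qquad N=\frac\eta n\sum_{i,k}\bxi_i^k,\\
R=\frac\eta n\sum_{i,k}\big(\nabla f_i(\x_i^k)-\nabla f_i(\y_i^k)\big).
\end{gather*}
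The vector $Y$ is a function of $\x$, the vector $N$ has mean zero given $\x$, and $W$ has mean zero given $\x$ and $N$.
Hence these three are orthogonal in mean square.
So are the $\bxi_i^k$, by Asm.~\ref{as:noise}.
Lemmas~\ref{lem:relay} and~\ref{lem:couple}, with $\Delta_i=(\y_i^{\T}-\x)+\z_i^{\T}$ and $(a+b)^2\le2a^2+2b^2$, now give
\begin{gather*}
\rms{Y}^2\le q^2u_r^2,\qquad \rms{N}^2\le\eta^2\T\sigma^2/n,\\
\rms{W}^2\le\frac{B}{\mu^2}(1-q)^2u_r^2+\frac{2S}{n^2}\eta^2\T\nu^2,\\
\rms{R}\le\eta^2L\nu\sum_{k<\T}\sqrt k\le\eta^2L\nu\T\sqrt{(\T-1)/2}.
\end{gather*}
Bernoulli's inequality gives $1-q\le\eta\mu\T$.
Thus $(B/\mu^2+1)(1-q)\le1$, that is, $(B/\mu^2)(1-q)\le q$.
The coefficients of $u_r^2$ therefore add up to at most $q^2+q(1-q)=q$.
The claim follows from $u_{r+1}\le\rms{Y-N+W}+\rms{R}$.
\end{proof}

\subsection{Induction over the Rounds}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
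Let $M=t_m^2u_m^2+K_2$ and $U_r=(M/t_r^2+K_1/t_r)^{1/2}$, so that \eqref{eq:main} says $u_{r+1}\le U_r$.
Clearly $u_m\le U_{m-1}$.
Suppose that $r\ge m$ and $u_r\le U_{r-1}$, and put $t=t_r$ and $h=\T/t$.
Then
\[
h\le1/m\le1/4,\qquad t_{r-1}=(1-h)t,\qquad \eta\mu\T=4h.
\]
By \eqref{eq:m}, Lemma~\ref{lem:round} applies, and it reads
\begin{equation}
\label{eq:rec}
u_{r+1}\le\Big(qu_r^2+\frac{hK_1}{t}\Big)^{1/2}+\frac h2\cdot\frac{\sqrt{K_2}}{t}.
\end{equation}
We have $q\le e^{-4h}\le(1-h)(1-2h)$.
Indeed, the logarithm of the last expression is concave, so it suffices to check $h=0$ and $h=1/4$, and $1/e<3/8$.
Therefore
\[
qu_r^2+\frac{hK_1}{t}\le\frac{1-2h}{1-h}\cdot\frac{M}{t^2}+(1-h)\frac{K_1}{t}\le(1-h)U_r^2.
\]
As $\sqrt{K_2}/t\le U_r$, we get $u_{r+1}\le(\sqrt{1-h}+h/2)\,U_r\le U_r$.
\end{proof}

\section{Counterexamples to the Printed Bound}
\label{sec:examples}

Each example below satisfies Asms.~\ref{as:smooth}--\ref{as:convex} and \eqref{eq:unbiased}, with $\mu=1$.
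The first three have $d=1$ and $L=1$.

\paragraph*{The transient term}
Let $n=1$, $p_1=\frac12$, $\alpha_{11}=2$, $\sigma=0$ and $f_1(x)=\frac12(x-1)^2$.
Then $S=1$ and $r_0=12$, and \eqref{eq:printed} claims that $u_{13}^2\le1/(12\T+1)$.
With probability $2^{-13}$, the uplink works in round $0$ and fails in rounds $1,\dots,12$.
Since $\eta_0=4$, on this event $x^{(13)}-1=1-2(-3)^{\T}$.
Hence $u_{13}^2\ge2^{-13}9^{\T}$, which contradicts the claim for every $\T\ge3$.
Replacing $u_0$ by $u_{12}$ is not enough unless the numerator $r_0\T+1$ is also enlarged, because round $12$ fails with probability $\frac12$ and so $u_{13}^2\ge\frac12u_{12}^2$.

\paragraph*{Noise over perfect links}
Let $\T=1$, $p_i=\alpha_{ii}=1$ and $f_i(x)=\frac12x^2$, with no relaying and with independent noises $\pm\sigma\ne0$.
Then $S=0$, so the right side of \eqref{eq:printed} is $O(r^{-2})$.
On the other hand, with $c=\sigma^2/n$,
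\begin{equation}
\label{eq:lower}
u_{r+1}^2\ge(1-\eta_r)^2u_r^2+c\,\eta_r^2.
\end{equation}
We have $u_1^2\ge16c$, and $(1-\eta)^2/r+\eta^2\ge1/(r+1)$ for every real $\eta$.
By induction, $u_r^2\ge c/r$ for all $r\ge1$.

\paragraph*{Heterogeneous data}
Let $n=2$, $\T=1$, $\sigma=0$, $p_i=\frac12$ and $\alpha_{ii}=2$, with no relaying.
Take $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$.
Then $x^{(0)}=x^\star=0$, so the right side of \eqref{eq:printed} vanishes.
Given $x^{(r)}=x$, the next iterate is $x-\eta_r[\tau_1(x-1)+\tau_2(x+1)]$.
It has mean $(1-\eta_r)x$ and variance $\eta_r^2(x^2+1)/2$.
Thus \eqref{eq:lower} holds with $c=\frac12$, and $u_r^2\ge1/(2r)$ for all $r\ge1$.

\paragraph*{The threshold for one local step}
Let $n=\T=1$, $p_1=\alpha_{11}=1$, $\sigma=0$ and $f_1(\x)=\frac12x_1^2+2(x_2-1)^2$.
Then $L=r_0=4$, and round $r$ multiplies the error by $1-16/(r+1)$.
Hence $u_5=\frac{11}{5}u_4>0$, whereas \eqref{eq:main} with $r=m=r_0$ would give $u_5\le u_4$.
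So for $\T=1$ the threshold must be raised even after the other three changes.

\section{Conclusions}
\label{sec:conclusions}

We proved a corrected form of the \textsc{ColRel} convergence theorem by comparing each client with one noiseless trajectory.
The argument treats homogeneous and heterogeneous data alike.
It also explains the threshold $4(B/\mu^2+1)$: from that round on, the relaying error can at worst turn the contraction factor $q^2$ of the squared error into $q$.
The quantity $S$ of Yemini et al.\ remains the only way in which the relaying weights affect the bound.

\appendices

\section{Proof of Corollary~\ref{cor:compare}}
\label{app:compare}

If $\zeta=0$, then $\nu=\sigma$, so $K_1=C_1+16\sigma^2/(\mu^2n)$.
Also $K_2\le C_3(\T-1)$, since $2<e$.
It therefore suffices to show \eqref{eq:main}.
Condition \eqref{eq:m} holds by hypothesis if $\T=1$.
It holds if $\T\ge3$ as well, because $3m\ge2L/\mu+4$.

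If $\T=2$, Lemma~\ref{lem:round} applies in every round after $m$, so the induction only needs $u_{m+1}\le U_m$.
Put $t=2m+1$ and $h=2/t\le1/m\le1/4$.
In round $m$ we have $\eta\mu=2h$ and $\eta L\le2-h$, so each $G_i$ is $(1-h)$-Lipschitz.
The bound on $\z_i^k$ in Lemma~\ref{lem:couple} is unchanged, and the other two bounds there become $(1-h)^2u_m$ and $4h(L/\mu)u_m$.
The proof of Lemma~\ref{lem:round} then gives \eqref{eq:rec} with $q$ replaced by
\begin{align*}
(1-h)^4+16h^2B/\mu^2&\le(1-4h+6h^2)+(4h-16h^2)\\
&\le1-h^2,
\end{align*}
where we used $B/\mu^2\le1/(4h)-1$.
Since $h\le1-h^2$, the Cauchy--Schwarz inequality yields
\[
u_{m+1}\le\sqrt{1-h^2}\,\Big(u_m^2+\frac{K_1}{t}\Big)^{1/2}+h\,\frac{\sqrt{K_2}}{t}\le U_m.
\]

\section{Proof of \eqref{eq:initial}}
\label{app:initial}

Consider any round $r$ with $u_r<\infty$.
Let $v_r=u_r+\nu/L$ and $\delta_k=\max_i\rms{\x_i^{(r,k)}-\x^{(r)}}$.
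Then
\[
\rms{\mathbf{g}_i(\x_i^{(r,k)})}\le L(\delta_k+u_r)+\zeta+\sigma\le L(\delta_k+v_r).
\]
Hence $\delta_{k+1}+v_r\le(1+\eta_rL)(\delta_k+v_r)$, with $\delta_0=0$.
By \eqref{eq:update} and Lemma~\ref{lem:relay},
\[
v_{r+1}\le v_r+\Big(1+\frac{\sqrt S}{n}\Big)\delta_{\T}\le\Big(1+\frac{\sqrt S}{n}\Big)(1+\eta_rL)^{\T}v_r.
\]
Iterating over $r<m$ gives \eqref{eq:initial}.

\end{document}
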